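# Robust Recovery for Transformation Synchronization on Graphs via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the recovery theorem of Huang, Yang, Vouga and Huang for truncated reweighted least squares on a graph. The key idea is to sum the normalized errors at a vertex over a set of iterations and to compare this sum with one fixed vector. The proof then needs only the normal equations at a single vertex, and it never inverts a reweighted matrix. The recovery condition, its constant $c/(2+c)$, and the error bound $c_1\epsilon$ are unchanged. We make the initial threshold and the stopping time explicit, and show that the theorem fails if either is left unrestricted.

## 1 Introduction

We present a new proof of Theorem 1 of [1]. That theorem concerns vectors on a graph that are constant on clusters and are observed with small noise and arbitrary outliers. Under a condition on the weights, it says that iteratively reweighted least squares (IRLS) with a shrinking threshold recovers every vector up to a multiple of the noise level.

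The difficulty is that IRLS changes its linear system as it runs. The argument in [1] follows the inverse of that system, using a comparison of matrix norms and a Neumann series. It requires that no edge inside a cluster is ever deleted. This can fail under the hypotheses of the theorem (Example 3), so that argument has a gap.

Our key idea is to control several iterations with one inequality. For a single iteration, the inequality is the desired error bound. For two iterations, it shows that an edge inside a cluster is deleted at most once, and that the large residual causing the deletion makes up for the missing edge. The inequality follows from a maximum principle on the original graph. The resulting proof (Section 4) uses no eigenvalue estimate, series expansion or outside theorem, and it also shows that each linear system is nonsingular.

## 2 Related Work

We group earlier work by the ingredient it shares with this paper.

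**Truncated least squares.** The algorithm, noise model and recovery condition are those of [1], whose argument is the only earlier one we know for this theorem. Its closest predecessor is the analysis of translation synchronization by Huang, Liang, Bajaj and Huang [2]. Induction along a geometrically shrinking threshold is standard in this area; see also Lerman and Shi [3]. Our Lemma 2 is a step of that kind.

**Convex formulations.** The objective that motivates IRLS in [1] is related to the network lasso [4]. Jung et al. [5] give accuracy conditions for the network lasso, and Chatterjee and Ghoshal [6] give pointwise formulas for total variation denoising on graphs. These results concern minimizers of convex problems, not the truncated iteration.

**Maximum principles.** Bounding an error by a comparison function is classical for finite difference schemes [7]. Testing a vector equation against the direction of its solution is the idea behind Kato's inequality; see [8] for graphs. We borrow both devices. Our additions are the inequality over sets of iterations and the cancellation for deleted edges.

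## 3 Approach

This section states the problem (Section 3.1), followed by the theorem and the plan of its proof (Section 3.2).

### 3.1 Problem Statement

**Iteration.** Consider a graph on $\{1,\dots,n\}$ with edge set $\mathcal E$, weights $w_i,w_{ij}\ge0$, and inputs $v_i^{in}$ in Euclidean space $\mathbb R^d$. (In [1], $d=12$.) Fix $c_0>0$ and $0<c<1$. Round $s=0,1,\dots$ computes a minimizer $v^{(s)}$ of

$$
\sum_i w_i\overline w_i^{(s)}\|v_i-v_i^{in}\|^2+\sum_{(i,j)\in\mathcal E}w_{ij}\overline w_{ij}^{(s)}\|v_i-v_j\|^2. \tag{1}
$$

All weights $\overline w^{(0)}$ equal $1$, and

$$
\overline w_i^{(s+1)}=\mathbb 1\big[\|v_i^{(s)}-v_i^{in}\|\le c_0c^s\big],\qquad
\overline w_{ij}^{(s+1)}=\mathbb 1\big[\|v_i^{(s)}-v_j^{(s)}\|\le c_0c^s\big]. \tag{2}
$$

A term is *kept* in round $s$ if its weight $\overline w^{(s)}$ is $1$, and *deleted* otherwise. A deleted term may return later.

**Noise model.** The vertices are partitioned into clusters, on each of which the ground truth $v_i^{gt}$ is constant. An edge is *interior* if it lies within a cluster, and a *boundary edge* otherwise. Each vertex is either *good*, with $\|v_i^{in}-v_i^{gt}\|\le\epsilon$, or an *outlier*, with arbitrary input.

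**Starting and stopping.** The statement in [1] specifies neither $c_0$ nor the round that is returned. We take $c_0$ large enough that

$$
\|v_i^{in}-v_i^{gt}\|\le c_0\ \text{ for all outliers } i,\qquad
\|v_i^{gt}-v_j^{gt}\|\le c_0\ \text{ for all }(i,j)\in\mathcal E. \tag{3}
$$

This is also assumed in the proof in [1, Section F.2]. The stopping round is given in the theorem. Examples 1 and 2 show that neither convention can simply be omitted.

### 3.2 Recovery Condition and Approach Overview

Let $D_W=\operatorname{diag}(w_i)=D_W^g+D_W^b$, split into good and outlier rows, and let $L_W$ be the weighted Laplacian. Let $L_W^{g,\mathrm{ol}}$ and $L_W^{b,\mathrm{ol}}$ be the Laplacians of the boundary edges that have a good endpoint and an outlier endpoint, respectively. As in [1], $\|\cdot\|_1$ denotes the largest absolute row sum, and $A=D_W+L_W$ is invertible. Put

$$
\kappa=\|A^{-1/2}\|_1^2,\qquad q=\frac{c}{2+c},\qquad \sigma_s=\frac{c_0c^s}{1+c}.
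$$

**Theorem 1.** *Assume (3), and suppose that for some $c_1>1$,*

$$
\kappa\cdot\max\Big(\big\|\tfrac1{c_1}D_W^g+2L_W^{g,\mathrm{ol}}\big\|_1,\ \big\|D_W^b+2L_W^{b,\mathrm{ol}}\big\|_1\Big)\le\frac{c}{2+c}. \tag{4}
$$

*Then in every round $s$ with $\sigma_s\ge qc_1\epsilon$, the minimizer of (1) is unique and*

$$
\|v_i^{(s)}-v_i^{gt}\|\le\sigma_s,\qquad 1\le i\le n. \tag{5}
$$

*If $\epsilon>0$, the iterate $v^\star$ of the first round with $\sigma_s\le c_1\epsilon$ satisfies $\|v_i^\star-v_i^{gt}\|\le c_1\epsilon$ for all $i$. If $\epsilon=0$, the iterates converge to $v^{gt}$.*

**Approach overview.** Let $h=A^{-1}\mathbf 1/\kappa$, whose entries will be shown to lie in $(0,1]$. For $s$ as in (5), we prove that every vertex $i$ and every set $T\subseteq\{0,\dots,s\}$ satisfy

$$
\sum_{t\in T}\frac{\|v_i^{(t)}-v_i^{gt}\|}{\sigma_t}\le\gamma_T\,h_i,\qquad\text{where }\gamma_T=1+c\,(|T|-1). \tag{6}
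$$

The case $T=\{s\}$ gives (5). The form of $\gamma_T$ comes from the fact that an outlier's input stays fixed while the threshold shrinks. Relative to the threshold, its error is largest in the last round that keeps it, and at most $c$ times as large in each earlier round.

## 4 Proof of Robust Recovery Condition

Section 4.1 records immediate consequences of the hypotheses. Section 4.2 proves (6).

### 4.1 Useful Lemmas

To treat all terms of (1) alike, regard the vertex term at $i$ as a *data edge* from $i$ to an extra vertex $0$, with $w_{i0}=w_i$ and $\overline w_{i0}^{(t)}=\overline w_i^{(t)}$. Assign each edge an offset and a multiplier:

| Edge $ij$ | Offset $\delta_{ij}$ | Multiplier $m_{ij}$ |
|---|---|---|
| interior | $0$ | $0$ |
| data, $i$ good | $v_i^{in}-v_i^{gt}$ | $1/c_1$ |
| data, $i$ outlier | $v_i^{in}-v_i^{gt}$ | $1$ |
| boundary | $v_j^{gt}-v_i^{gt}$ | $2$ |

Write $e_i^t=v_i^{(t)}-v_i^{gt}$, and set $e_0^t=0$ and $h_0=0$. The residual of edge $ij$ in round $t$ is $e_i^t-e_j^t-\delta_{ij}$. The edge is kept in round $t+1$ exactly when this residual has norm at most $(1+c)\sigma_t$.

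Sums over $j$ include the data edge. Thus $(Af)_i=\sum_jw_{ij}(f_i-f_j)$ whenever $f_0=0$.

**Lemma 1.** *We have $qc_1\ge1$. Moreover, for $1\le i\le n$,*

$$
\sum_jm_{ij}w_{ij}\le q/\kappa\qquad\text{and}\qquad 0<h_i\le1 .
$$

*Proof.* Let $\beta_i$ be the total weight of the boundary edges at $i$. In the matrix of (4) that matches the type of $i$, row $i$ has absolute sum $m_{i0}w_i+4\beta_i$. This gives the bound on the sum.

Since $\|A^{-1}\|_1\le\kappa$, we have $h_i\le1$. If $h_i$ is the smallest of $h_1,\dots,h_n$, then $w_ih_i\ge(Ah)_i>0$, so all of them are positive. Finally, $A\mathbf 1=(w_i)_i$ gives $1\le\kappa\max_iw_i\le qc_1$. $\square$

**Lemma 2.** *Suppose that $\sigma_s\ge qc_1\epsilon$, and that $\|e_i^t\|\le\sigma_t$ for all $i$ and all $t<s$. Then in each round $t\le s$, the data edges of good vertices are kept, and every kept edge satisfies $\|\delta_{ij}\|\le m_{ij}\sigma_t/q$.*

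*Proof.* Interior edges have zero offset. For a good vertex, $\|\delta_{i0}\|\le\epsilon\le\sigma_t/(qc_1)\le\sigma_t$. If $t\ge1$, its residual in round $t-1$ has norm at most $\sigma_{t-1}+\sigma_t=(1+c)\sigma_{t-1}$, so its data edge is kept.

Each remaining edge has exactly $m_{ij}$ endpoints other than $0$. If it is kept in round $t\ge1$, the triangle inequality gives

$$
\|\delta_{ij}\|\le(1+c+m_{ij})\sigma_{t-1}\le m_{ij}(2+c)\sigma_{t-1}=m_{ij}\sigma_t/q .
$$

For $t=0$, use (3) and $c_0\le\sigma_0/q$. $\square$

### 4.2 Completing the Proof

We prove (6) by induction on $s$, for any choice of minimizers. Suppose that it holds for all $T\subseteq\{0,\dots,s-1\}$, which is trivial when $s=0$, but fails for some set containing $s$. Lemma 2 applies.

**A vertex with equality.** Increase the denominator of round $s$ in (6) to the least value $\rho_s>\sigma_s$ at which all these finitely many inequalities hold. This value exists because adding $s$ to a set raises the right side by $ch_i>0$. Put

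$$
\rho_t=\sigma_t\ \ (t<s),\qquad x_j^t=e_j^t/\rho_t,\qquad a_j^t=\|x_j^t\|.
$$

Then

$$
\sum_{t\in U}a_j^t\le\gamma_Uh_j\qquad\text{for all }j\text{ and all }U\subseteq\{0,\dots,s\}, \tag{7}
$$

with equality at some vertex $i\ge1$ and some set $T\ni s$. Fix this $i$ and $T$. By (7), at any vertex each $a_j^t$ is at most $1$, and the values in two distinct rounds sum to at most $1+c$.

Choose unit vectors $u^t$ with $\langle u^t,x_i^t\rangle=a_i^t$, and define

$$
\Delta_j^t=a_i^t-a_j^t-\overline w_{ij}^{(t)}\big\langle u^t,\ x_i^t-x_j^t-\delta_{ij}/\rho_t\big\rangle .
$$

By the normal equation of (1) at $i$, the last terms cancel when summed over $j$ with weights $w_{ij}$. Hence (7) and the equality at $i$ give

$$
\sum_jw_{ij}\sum_{t\in T}\Delta_j^t=\sum_jw_{ij}\sum_{t\in T}(a_i^t-a_j^t)\ \ge\ \gamma_T(Ah)_i=\gamma_T/\kappa. \tag{8}
$$

We now bound the left side edge by edge. Since $\langle u^t,x_j^t\rangle\le a_j^t$,

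$$
\Delta_j^t\le\|\delta_{ij}\|/\rho_t\ \text{ if }ij\text{ is kept in round }t,\qquad
\Delta_j^t\le a_i^t\le1\ \text{ if it is deleted.} \tag{9}
$$

**Data and boundary edges.** By (9) and Lemma 2, the last round of $T$ that keeps the edge, if there is one, contributes at most $m_{ij}/q$. Each earlier round that keeps it contributes at most $cm_{ij}/q$. If a round deletes it, then $m_{ij}\ge1$, and that round contributes at most $1<cm_{ij}/q$. The bound for round $s$ is strict in either case, because $\rho_s>\sigma_s$. Therefore

$$
\sum_{t\in T}\Delta_j^t<\gamma_T\,m_{ij}/q. \tag{10}
$$

**Interior edges.** We claim that

$$
\sum_{t\in T}\Delta_j^t\le0. \tag{11}
$$

Rounds that keep the edge contribute at most $0$, by (9). Suppose that it is deleted in a round $r+1\in T$. Then $z=x_i^r-x_j^r$ satisfies

$$
a_i^r+a_j^r\ge\|z\|>1+c .
$$

The two-round bounds at $i$ and $j$ allow this for only one $r$. So the edge is kept in every other round up to $s$, including round $r$. Also $a_i^r>c\ge ch_i$. This forces $r\in T$, since otherwise $T\cup\{r\}$ would violate (7) at $i$. Now

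$$
a_i^r\langle u^r,z\rangle=\|z\|^2+\langle x_j^r,z\rangle\ge\|z\|\big(\|z\|-a_j^r\big)\ge a_i^r\,(1+c-a_j^r).
$$

Dividing by $a_i^r$ gives $\Delta_j^r\le a_i^r-(1+c)$. Consequently

$$
\Delta_j^r+\Delta_j^{r+1}\le a_i^r+a_i^{r+1}-(1+c)\le0,
$$

which proves (11).

**Conclusion.** By (10), (11) and Lemma 1,

$$
\sum_jw_{ij}\sum_{t\in T}\Delta_j^t\ \le\ \frac{\gamma_T}{q}\sum_jm_{ij}w_{ij}\ \le\ \frac{\gamma_T}{\kappa}.
$$

The first inequality is strict if some $m_{ij}w_{ij}$ is positive, and the second is strict otherwise. This contradicts (8), proving (6) and hence (5). The minimizers of (1) form a nonempty affine space. By (5) this space is bounded, so it is a single point.

If $\epsilon=0$, then (5) holds in every round. If $\epsilon>0$, let $s$ be the first round with $\sigma_s\le c_1\epsilon$. When $s\ge1$, we have $\sigma_s>cc_1\epsilon\ge qc_1\epsilon$, so (5) applies. When $s=0$, increase $c_0$ until $\sigma_0=c_1\epsilon$. This preserves both (3) and $v^{(0)}$, and (5) applies again. $\square$

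**Remark.** The definition of $L_W^{g,\mathrm{ol}}$ and $L_W^{b,\mathrm{ol}}$ in [1] admits two other readings, and the bound $c_1\epsilon$ holds for both.

- If they are the good and outlier rows of the boundary Laplacian, the proof is unchanged.
- If an edge between a good vertex and an outlier is counted only in $L_W^{b,\mathrm{ol}}$, average the two row bounds at each good vertex. This gives Lemma 1 with $2c_1$ in place of $c_1$, so (5) holds whenever $\sigma_s\ge2qc_1\epsilon$. The same stopping round works because $c\ge2q$.

## 5 Analysis of Assumptions

The following examples are not used in the proof. The first two justify the conventions of Section 3.1. The third shows that deleted interior edges do occur. All limits of $\kappa$ use the continuity of the positive semidefinite square root.

**Example 1 (small initial threshold).** Take one cluster with ground truth $0\in\mathbb R$ and $\epsilon=0$. The graph is a triangle with edge weights $R$. With $\omega=q/4$, the vertex weights are $(1,\omega,\omega)$ and the inputs are $(0,1,1+1/\omega)$. Only the first vertex is good.

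As $R\to\infty$, we have $A^{-1}\to\mathbf 1\mathbf 1^T/(1+2\omega)$, so $\kappa\to3/(1+2\omega)$ and $v^{(0)}\to(1,1,1)$. Thus (4) holds for large $R$ with $c_1=4/q$. If $c_0=1/2$, round 1 keeps the three edges and only the second vertex term. From then on, $v^{(s)}=(1,1,1)\ne v^{gt}$.

**Example 2 (no stopping).** Take $d=2$, $\epsilon=1$ and unit vertex weights. Choose $c_0>1$ so that no threshold equals $1$. Cluster $0$ is one good vertex with input and ground truth $(0,0)$. For $1\le k\le N$, cluster $k$ has ground truth $(kc/2,0)$ and two good vertices with inputs $(kc/2,\pm1)$, joined by an edge of weight $R$. Consecutive clusters are joined by an edge of weight $1/R$.

As $R\to\infty$, the matrix $A^{-1}$ tends to averaging within clusters, so $\kappa\to1$ and $v^{(0)}\to v^{gt}$. Thus (3) and (4) hold for large $R$ with $c_1=2/q$. The first threshold below $1$ keeps all graph edges and deletes every vertex term outside cluster $0$. All later iterates vanish identically. Their error $Nc/2$ exceeds $c_1\epsilon$ when $N$ is large.

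**Example 3 (a deleted interior edge).** Take $c=1/2$, $c_0=4$, $\epsilon=0$, and one cluster with ground truth $0\in\mathbb R$. Five outliers form a path with edge weights $\lambda$ and weighted Laplacian $L_P$. Each has vertex weight $1/5$ and an edge of weight $4/5$ to a common good vertex, which for now we pin at $0$. Put

$$
b=(1,0,0,0,0)^T,\qquad B=\tfrac45I+L_P,\qquad C=I+L_P-\tfrac15bb^T,\qquad x=\tfrac14\mathbf 1+\tfrac15B^{-1}b,
$$

and give the outliers the inputs $x+\mathbf 1+b$. For small $\lambda>0$, condition (3) holds and rounds 0, 1 and 2 return $x$. Round 3 deletes only the first vertex term and returns $y=x-\frac25C^{-1}b$. By the cofactor formula,

$$
y_5=\frac14+\frac{\lambda^4}{5}\Big(\frac1{\det B}-\frac2{\det C}\Big).
$$

As $\lambda\to0$, the bracket tends to $(5/4)^5-5/2>0$. Fix a small $\lambda$ with $y_5>1/4$. Add a second copy of the path with negated inputs, and join the two fifth vertices by an edge of weight $0$. Its residual in round 3 is $2y_5>c_0c^3$, so round 4 deletes it.

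We now perturb this into an instance of Theorem 1. Scale the inputs by a factor slightly below $1$, so that all these threshold comparisons become strict. Replace the weights $1/5$, $4/5$ and $0$ by $1/5-\eta$, $4/5+\eta$ and $\eta$, for a small $\eta>0$. Finally, unpin the good vertex and give it input $0$ and a large weight $R$. By continuity, the same edge is still deleted.

Let $L'$ be the Laplacian of the graph on the ten outliers. As $R\to\infty$, we have $\kappa\to\|(I+L')^{-1/2}\|_1^2$. This limit equals $1$, because

$$
(I+L')^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-t}e^{-tL'}\,dt
$$

is an average of stochastic matrices. Since $q=1/5$, condition (4) holds for large $R$ and a sufficiently large $c_1$.

## 6 Conclusions

We derived the recovery theorem of [1], with its original constants, from the single inequality (6). The recovery condition enters only through the row bounds and the comparison vector of Lemma 1. In particular, the same proof works with $\kappa$ replaced by $\|A^{-1}\|_1\le\kappa$, so the matrix square root is unnecessary. Interior edges can be deleted, but each is absent for at most one round up to the stopping time, and the preceding round compensates for its absence.

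## References

[1] X. Huang, H. Yang, E. Vouga, and Q. Huang. Dense correspondences between human bodies via learning transformation synchronization on graphs. *NeurIPS*, 2020, with supplementary material.

[2] X. Huang, Z. Liang, C. Bajaj, and Q. Huang. Translation synchronization via truncated least squares. *NIPS*, 2017.

[3] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[4] D. Hallac, J. Leskovec, and S. Boyd. Network lasso: Clustering and optimization in large graphs. *KDD*, 2015.

[5] A. Jung, N. Tran Quang, and A. Mara. When is network lasso accurate? arXiv:1704.02107.

[6] S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

[7] S. Gerschgorin. Fehlerabschätzung für das Differenzenverfahren zur Lösung partieller Differentialgleichungen. *Z. Angew. Math. Mech.* 10, 1930.

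[8] J. Dodziuk and V. Mathai. Kato's inequality and asymptotic spectral properties for discrete magnetic Laplacians. arXiv:math/0312450.
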